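# The Possible Values of the Learning Coefficient: Dense Ranges, Accumulation Points and Finite Determinacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which numbers can be learning coefficients of a model with $d$ parameters. We work at an interior point where the prior is positive and the Kullback function is comparable to a finite sum of squares of analytic functions. Let $\Lambda_d$ be the set of all such coefficients. Put $W_d=\emptyset$ for $d\le3$, $W_4=(0,3/8]\cup(1/2,3/4]$, and $W_d=(0,d/2-5/4]$ for $d\ge5$. We prove that every rational number in $W_d$ belongs to $\Lambda_d$, that the limits of strictly increasing sequences in $\Lambda_d$ form exactly $W_d$, and that the accumulation points form exactly $\{0\}\cup\Lambda_{d-1}\cup W_d$. The same set decides when two basic theorems on complex thresholds hold over the real field. The inequality $\lambda\ge c$ always passes from a hyperplane to the whole space, and is always decided by a Taylor polynomial of bounded degree, precisely when $c\notin W_d$.

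## 1. Introduction

A learning system approximates an unknown density by a parametric model. In hierarchical models, such as layered neural networks, the Fisher information matrix degenerates. The number $d/2$, which controls Bayesian estimation for a regular model with $d$ parameters, is then replaced by the learning coefficient $\lambda$. Watanabe [1] identified $\lambda$ with the real log canonical threshold of the Kullback function. It is a rational number, at most $d/2$ for a positive prior, and it is used in model selection [2].

In her study of Vandermonde matrix-type singularities, Aoyagi [3] pointed to an obstacle in computing $\lambda$: the theory of thresholds is mostly developed over the complex field. She showed by an example that one of its basic results, the restriction theorem, is false over the real field. Varchenko [4] had shown that semicontinuity fails. Further differences are described by Saito [5] and Jaudon [6].

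This raises two questions. Which numbers are learning coefficients? For which values can the complex theory still be applied? In this paper, we show that both are governed by the set

$$
W_d=\begin{cases}\emptyset,& d\le3,\\ (0,\tfrac38]\cup(\tfrac12,\tfrac34],& d=4,\\ (0,\tfrac d2-\tfrac54],& d\ge5.\end{cases}
$$

Let $\Lambda_d$ be the set of learning coefficients with $d$ parameters, under the assumptions in the abstract. We obtain the following results.

- Every rational number in $W_d$ occurs. Outside $W_d$, the values accumulate only from above, and they do so exactly at $0$ and at the points of $\Lambda_{d-1}$ (Theorem 3). In particular, the values for four parameters are dense on both sides of the interval $(3/8,1/2)$ and nowhere dense inside it.
- If $0<\delta\le c\le d/2$ and $(c-\delta,c)$ misses $\Lambda_{d-1}\cup W_d$, then the Taylor coefficients of degree at most $8/\delta^3$ decide whether $\lambda\ge c$ (Theorem 2). This bound does not involve $d$ or the model.
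- The restriction theorem holds at the level $c$ if and only if $c\notin W_d$ (Theorem 4).
- If the Fisher matrix has rank $r\le d-5$, the possible values are all positive rational numbers in $[r/2,(d+r)/4]$ (Corollary 1).

Over the complex field, thresholds satisfy the ascending chain condition, and their accumulation points come from one dimension lower [7,8,9]. Collins [10] proved the real counterparts in two variables. Two variables are also the setting of Varchenko's adapted coordinates [4], of Karpushkin's stability theorem [11] (see also [12]), and of a recent exact algorithm for learning coefficients [13]. In higher dimensions, Collins, Greenleaf and Pramanik [14] express the threshold of a given function through generalized coordinates. We know of no published description of the accumulation points of real thresholds for $d\ge3$.

Section 2 gives the framework. Section 3 presents the main theorems and their consequences for learning models, and Section 4 concludes. Appendix A states the known results that we use. Appendices B and C prove Theorems 1 and 2.

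## 2. Learning Coefficients and Log Canonical Thresholds

Let $p(x|w)$ be a model with parameter $w\in\mathbb R^d$ and prior $\psi$, and let $q(x)$ be a true density belonging to the model. The Kullback function is

$$K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx .$$

Under the conditions of [1], the expected Bayesian generalization error for $N$ samples is $\lambda/N+o(1/N)$, where $-\lambda$ is the largest pole of $\int K^z\psi\,dw$. The number $\lambda$ is the least of the local coefficients at the zeros of $K$. We therefore work at one zero, taken as the origin.

We assume that the origin is an interior point, that $\psi$ is smooth and positive there, and that

$$K\asymp f_1^2+\cdots+f_m^2$$

for real analytic germs $f_i$. Here $\asymp$ means equality up to bounded positive factors. Vandermonde matrix-type singularities have this form. Every tuple $f=(f_1,\dots,f_m)$ with $f(0)=0$ comes from a model, namely the normal distribution with mean $f(w)$ and unit covariance. The Fisher matrix has the same rank as $f'(0)$.

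A *tuple* always consists of real analytic germs at the origin. We write $|f|^2=\sum|f_i|^2$, at complex as well as real points. The maximal ideal is $\mathfrak m$, and $(f,\mathfrak m^k)$ is $f$ together with all monomials of degree $k$.

**Definition 1.** For a tuple $f$ in $n$ variables, set

$$
\begin{aligned}
\rho(f)&=\sup\{c:\ |f|^{-c}\text{ is integrable near }0\in\mathbb R^n\},\\
\kappa(f)&=\sup\{c:\ |f|^{-2c}\text{ is integrable near }0\in\mathbb C^n\},\\
\mu(f)&=\inf\ |a|/\operatorname{ord}_a f .
\end{aligned}
$$

The infimum is over all real analytic coordinate systems at $0$ and all nonzero weights $a\in\mathbb R_{\ge0}^n$. Here $|a|=\sum a_j$, and $\operatorname{ord}_af$ is the least weighted degree of a monomial occurring in some $f_i$. All three numbers are $\infty$ if $f(0)\ne0$, and $0$ if $f\equiv0$. The learning coefficient is

$$\lambda(f)=\rho(f)/2 .$$

By continuity in $a$, positive weights suffice in the definition of $\mu$. The following facts are standard [1,3,15,16].

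- The three numbers depend only on the ideal generated by $f$, and they increase with it.
- $\rho(f)$ is the supremum of the $c$ for which $\operatorname{vol}\{|f|\le\varepsilon\}=O(\varepsilon^c)$ in some neighborhood of $0$.
- If $f$ and $g$ vanish at $0$ and involve different variables, then $\rho(f,g)=\rho(f)+\rho(g)$, and likewise for $\kappa$.

We also have

$$\kappa(f)\le\rho(f)\le\mu(f).\tag{1}$$

On a resolution defined over $\mathbb R$, $\kappa$ is a minimum over all components, while $\rho$ uses only the real ones (cf. [5]). The second inequality follows by integrating over the boxes $|w_j|\le t^{a_j}$.

If $f(0)=0$ and $f'(0)$ has rank $r$, the ideal is generated by $r$ coordinates and a tuple $g$ of order at least two in the other $d-r$ coordinates. Hence

$$\rho(f)=r+\rho(g),\qquad 0\le\rho(g)\le(d-r)/2 .\tag{2}$$

## 3. Main Theorems and the Set of Learning Coefficients

**Definition 2.** Let $\Lambda_d$ be the set of $\lambda(f)$ over all tuples $f\not\equiv0$ in $d$ variables with $f(0)=0$, and let $\Lambda_0=\emptyset$. For use with $\rho$, put $T_n=2\Lambda_n$ and $V_n=2W_{n+1}$. Thus

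$$V_n=\emptyset\ \ (n\le2),\qquad V_3=(0,\tfrac34]\cup(1,\tfrac32],\qquad V_n=(0,n-\tfrac32]\ \ (n\ge4).$$

Both $T_n$ and $V_n$ increase with $n$.

**Theorem 1 (Method for passing to the complex field).** *Let $f$ be a tuple in $n\ge1$ variables, and let $c>0$ with $c\notin V_n$. If $\mu(f)\ge c$, then $\kappa(f)\ge c$. Hence the inequalities $\kappa(f)\ge c$, $\rho(f)\ge c$ and $\mu(f)\ge c$ are equivalent.*

The proof appears in Appendix B. For $n=2$, this is a form of Varchenko's theorem [4,10,12].

**Theorem 2 (Method to truncate).** *Let $0<\delta\le c\le d/2$, and assume that $(c-\delta,c)$ is disjoint from $\Lambda_{d-1}\cup W_d$. Let $k>8/\delta^3$ be an integer. Then, for every tuple $f$ in $d$ variables with $f(0)=0$,*

$$\lambda(f)\ge c\iff\lambda(f,\mathfrak m^k)\ge c .$$

The proof appears in Appendix C.

The next lemma supplies the values in $W_d$. It uses a sphere shrinking to a point, as does Varchenko's counterexample to semicontinuity [4]. Write $S_q=y_1^2+\cdots+y_q^2$.

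**Lemma 1.** *Let $a,b,p$ be positive integers.*

1. *If $q\in\{3,4\}$ and $ap\le b$, then*
$$\rho\big((S_q-x^a)^p,\ x^b\big)=\frac1p+\frac{2+(q-2)a}{2b}.$$
*Every rational number in $(1/p,\ q/(2p)]$ arises in this way with $a,b\ge2$.*
2. *If $2\le a\le b$, then $\rho(xz,\ S_3-x^a,\ x^b)=2+a/(2b)$.*

(Proof) The volume of $\{y:|S_q-s|\le h\}$ is a constant times $(s+h)_+^{q/2}-(s-h)_+^{q/2}$. It is nondecreasing in $s$, and it is comparable to $h(s+h)^{q/2-1}$ for $s\ge0$. Thus it suffices to integrate over $x\ge0$. Put $X=\varepsilon^{1/b}$.

In the first case, take $h=\varepsilon^{1/p}$, so that $X^a\ge h$. The sublevel volume is comparable to

$$\int_0^X h(x^a+h)^{q/2-1}dx\asymp hX^{1+(q-2)a/2},$$

which gives the formula. Given a rational $t\in(0,(q-2)/(2p)]$, take a large $b$ with $bt\in\mathbb Z$, and set $a=2(bt-1)/(q-2)$. Then $ap<b$, and the threshold is $1/p+t$.

In the second case, the sublevel volume is comparable to

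$$\int_0^X\min(1,\varepsilon/x)\,\varepsilon(x^a+\varepsilon)^{1/2}dx\asymp\varepsilon^{2+a/(2b)}+\varepsilon^{5/2}\log(1/\varepsilon).$$

Q.E.D.

We record the decomposition

$$V_n=\bigcup\Big(e+\frac1p,\ e+\frac q{2p}\Big],\tag{3}$$

where the union is over integers $p\ge1$, $e\ge0$ and $q\in\{3,4\}$ with $e+q\le n$. Indeed, for $e=0$ the union over $p$ is $(0,3/4]\cup(1,3/2]$ when $q=3$, and $(0,2]$ when $q=4$.

**Theorem 3.** *For every $d\ge1$, the following hold.*

1. $\Lambda_d\cap W_d=\mathbb Q\cap W_d$.
2. *The set of limits of strictly increasing sequences in $\Lambda_d$ is $W_d$.*
3. *The set of accumulation points of $\Lambda_d$ is $\{0\}\cup\Lambda_{d-1}\cup W_d$.*

(Proof) Add $e$ new coordinates as generators to the tuples of Lemma 1(1). This uses $e+q+1$ variables, so Equation (3) proves the first assertion. Every point of $W_d$ is therefore a limit from below. Adding a generator $w_d^j$ shows that every $c\in\Lambda_{d-1}\cup\{0\}$ is the limit of the values $c+1/(2j)\in\Lambda_d$.

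For the reverse inclusions, we first prove:

(F) *If $0\le\alpha<\alpha'<\beta$ and $(\alpha,\beta)$ misses $\Lambda_{d-1}\cup W_d$, then $\Lambda_d\cap[\alpha',\beta)$ is finite.*

Fix $k>8/(\alpha'-\alpha)^3$. Let $\lambda(f)\in[\alpha',\beta)$, and put $c=\min\{\beta,\lambda(f,\mathfrak m^k)\}$. Theorem 2 with $\delta=c-\alpha$ gives $\lambda(f)\ge c$. Hence $\lambda(f)=\lambda(f,\mathfrak m^k)$. The right-hand side takes finitely many values by Lemma 2(2) in Appendix A. This proves (F).

We now use induction on $d$. The case $\Lambda_1=\{1/(2j):j\ge1\}$ is clear.

Let $c>0$ lie outside $W_d$. Since $W_d$ is a finite union of intervals containing their right endpoints, some interval $(\alpha,c)$ misses $W_d$. Since $c\notin W_{d-1}$, the induction hypothesis lets us choose this interval to miss $\Lambda_{d-1}$ too. By (F), $c$ is not a limit from below. This proves the second assertion.

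The set $\{0\}\cup\Lambda_{d-1}\cup W_d$ is closed, by the induction hypothesis and because $1/2\in\Lambda_3$. By (F), every positive number outside it has a neighborhood containing only finitely many elements of $\Lambda_d$. Q.E.D.

The next theorem determines the levels at which the restriction theorem, quoted as Theorem 4 in [3], holds for learning coefficients.

**Theorem 4.** *Let $d\ge2$ and $c>0$. The following are equivalent, where all tuples vanish at the origin.*

1. $c\notin W_d$.
2. *For every tuple $g$ in $d-1$ variables, $\lambda(g)\ge c$ implies $\kappa(g)/2\ge c$.*
3. *For every tuple $f$ in $d$ variables, $\lambda(f|_{w_d=0})\ge c$ implies $\lambda(f)\ge c$.*
4. *There is $k$ such that, for tuples in $d$ variables, $\lambda(f)\ge c$ and $g\equiv f\pmod{\mathfrak m^k}$ imply $\lambda(g)\ge c$.*
5. *For some $\delta>0$, the interval $(c-\delta,c)$ contains no element of $\Lambda_d$.*

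(Proof) Conditions 1 and 5 are equivalent by Theorem 3. Condition 1 implies 2 by Theorem 1. Condition 2 implies 3 because $\rho(f)\ge\kappa(f)\ge\kappa(f|_{w_d=0})$, by (C1) in Appendix A.

Condition 1 implies 4 by Theorem 2, applied to the interval $(\alpha,c)$ found in the preceding proof. For $c>d/2$, condition 4 is vacuous.

Finally, let $c\in W_d$. By (3), we have $e+1/p<2c\le e+q/(2p)$ for some $e,p,q$ with $e+q\le d-1$. Put

$$f=(S_q^p,z_1,\dots,z_e),\qquad f^{(a)}=\big((S_q-w_d^a)^p,z_1,\dots,z_e\big).$$

Then $\rho(f)=e+q/(2p)$. The hypersurface $S_q=w_d^a$ has smooth real points arbitrarily near $0$, so $\rho(f^{(a)})\le e+1/p$. The tuple $f^{(a)}$ restricts to $f$ on $w_d=0$, and it agrees with $f$ modulo $\mathfrak m^a$. Hence conditions 3 and 4 both fail. Q.E.D.

### 3.1. Learning Coefficients for a Given Rank of the Fisher Matrix

**Corollary 1.** *Let $0\le r\le d-5$. The learning coefficients of the models of Section 2 with $d$ parameters and Fisher rank $r$ are exactly the positive rational numbers in $[r/2,(d+r)/4]$.*

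(Proof) Put $s=d-r$. By (2), it suffices to realize every rational number in $[0,s/2]$ as $\rho(g)$, with $g$ of order at least two in $s$ variables. For $s=5$, use $g=0$ for the value $0$, Lemma 1(1) with $q=4$ for $(0,2]$, and Lemma 1(2) for $(2,5/2]$. Each further variable can be left unused, or its square can be added as a generator, which adds $1/2$ to $\rho$. Q.E.D.

### 3.2. Learning Coefficients near the Regular Value

**Corollary 2.** *For $d\ge4$, the set*

$$\mathcal D=\{d/2-\lambda:\lambda\in\Lambda_d\}\cap[0,5/4)$$

*is independent of $d$ and well ordered. Its accumulation points in $[0,5/4)$ form the set $(\tfrac12+\mathcal D)\cap[0,5/4)$.*

(Proof) If $d/2-\lambda(f)<5/4$, then (2) gives $r\ge d-4$. Removing or adding a coordinate that is also a generator leaves $d/2-\lambda$ unchanged. This proves independence of $d$. The remaining assertions follow from Theorem 3 with $d=5$. Q.E.D.

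## 4. Conclusions

For Kullback functions comparable to sums of squares, at interior points with a positive prior, we have found all accumulation points of the set of learning coefficients in every dimension. In the range $W_d$, every rational number occurs, and no Taylor degree suffices for all models. At every other level, the restriction theorem holds, and a Taylor polynomial of bounded degree decides whether the coefficient reaches that level.

We have not listed the values outside $W_d$ one by one, and we do not claim that the exponent three in Theorem 2 is optimal. Boundary points, vanishing priors and the order of the pole remain to be studied.

## Appendix A

We state the known results that we use.

**Resolution of singularities** (Hironaka; see [1]). Let $f(0)=0$ and $f\not\equiv0$. There is a proper real analytic map $\pi$ onto a neighborhood of $0$, which is an isomorphism outside a null set, such that in local coordinates at each point of $\pi^{-1}(0)$,

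$$|f\circ\pi|\asymp\prod|u_j|^{N_j},\qquad|\det\pi'|\asymp\prod|u_j|^{h_j}.$$

The number $\rho(f)$ is the least of the ratios $(h_j+1)/N_j$ at these points. In particular, it is rational.

**Complex thresholds.** For (C1)–(C3), see [16,17].

- **(C1)** $\kappa(f|_Y)\le\kappa(f)$ for every complex submanifold $Y$ through $0$.
- **(C2)** $\kappa$ is lower semicontinuous on the space of $m$-tuples of polynomials of bounded degree.
- **(C3)** In $n$ variables, $\kappa(f,\mathfrak m^k)\le\kappa(f)+n/k$.
- **(C4)** Let $g$ be a nonzero polynomial tuple vanishing at $0$, and let $t=\kappa(g)$. A *log canonical center* is the image in $\mathbb C^n$ of a prime divisor $E$ over $\mathbb C^n$ whose log discrepancy equals $t\operatorname{ord}_Eg$. Among the centers through $0$ there is a unique minimal one, and it is normal at $0$.

Statement (C4) is Kawamata's theorem [18]. It is stated there for divisors. To apply it, take $t/N$ times the sum of the divisors of $N>t$ general linear combinations of the $g_i$. This divisor has the same centers.

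**Definability.**

- **(O)** The volumes of the members of a semialgebraic family of bounded sets form a function definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [19,20]. A definable subset of $\mathbb R$ is a finite union of points and intervals. In a definable family, the number of these pieces is bounded.

**Lemma 2.** *Let $f$ be a tuple in $d$ variables with $f(0)=0$.*

1. $\rho(f,\mathfrak m^l)\to\rho(f)$ *as $l\to\infty$.*
2. *For fixed $d$ and $k$, the number $\rho(f,\mathfrak m^k)$ takes finitely many values.*

(Proof) For $f\equiv0$, the first assertion reads $d/l\to0$. Otherwise, take a point of $\pi^{-1}(0)$ at which $\rho(f)=(h_1+1)/N_1$. For $l\ge N_1$, the box

$$|u_1|\le\varepsilon^{1/N_1},\qquad |u_j|\le\varepsilon^{1/l}\quad(j\ge2)$$

maps into $\{|f|+|w|^l\le C\varepsilon\}$. Computing the volume of its image gives

$$\rho(f)\le\rho(f,\mathfrak m^l)\le\rho(f)+\frac1l\sum_{j\ge2}(h_j+1).$$

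For the second assertion, each such ideal has a bounded number of polynomial generators of degree at most $k$. By (O) and the description of $\rho$ through sublevel volumes, the set of values is definable. It is contained in $\mathbb Q$, so it is finite. Q.E.D.

## Appendix B

We prove Theorem 1 by induction on $n$. As in Varchenko's method, we pass to the principal part in the best coordinates. We then locate its worst singularities by (C4).

We may assume that $f(0)=0$. The case $n=1$ is clear. Replacing $f$ by $(f,\mathfrak m^k)$ does not decrease $\mu$. By (C3), it is therefore enough to treat ideals that contain a power $\mathfrak m^k$.

**Step 1. Reduction to $n\le3$.**

Suppose that the ideal contains an element of order one. In suitable coordinates it is $(x_n,g)$, with $g$ in $n-1$ variables. Then $\kappa(f)=1+\kappa(g)$. Giving $x_n$ the weight $\operatorname{ord}_ag$ shows that $\mu(f)\le1+\mu(g)$. If $c\le1$, we are done. Otherwise $c-1\notin V_{n-1}$, and the induction hypothesis applies.

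We may thus assume that the ideal lies in $\mathfrak m^2$. Then $c\le\mu(f)\le n/2$. Since $c\notin V_n$, either $n=2$, or $n=3$ and $3/4<c\le1$.

**Step 2. The principal part.**

Only finitely many Newton polyhedra belong to ideals containing $\mathfrak m^k$. Hence $\mu=\mu(f)$ is attained in some real coordinates $x$, by integer weights $a$. These weights are positive, since every $x_j^k$ lies in the ideal. We may choose generators that are polynomials in $x$.

Put $D=\operatorname{ord}_af=|a|/\mu$, and let $g$ be the tuple of the parts of weighted degree $D$. We have $t^{-D}f(t^{a_1}x_1,\dots,t^{a_n}x_n)\to g$ as $t\to0$. Thus (C2) gives $\kappa(f)\ge\kappa(g)$.

For weights $u\ge0$ and small $\varepsilon>0$, we have $\operatorname{ord}_{a+\varepsilon u}f=D+\varepsilon\operatorname{ord}_ug$. The minimality of $\mu$ gives

$$\operatorname{ord}_ug\le|u|/\mu\le|u|/c .\tag{4}$$

This remains true after any real coordinate change that preserves the grading by $a$.

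Suppose, for a contradiction, that $c'=\kappa(g)<c$. Let $Z$ be the minimal center given by (C4). By uniqueness, $Z$ is invariant under complex conjugation and weighted dilations. Its ideal is therefore generated by real weighted homogeneous polynomials.

**Step 3. The center is not a point.**

Since $c'D<|a|$, we can fix $\varepsilon>0$ with $\varepsilon|a|<|a|-c'D$. Let $0<t<c'$. Consider the complex shells

$$2^{-j-1}<\max_i|x_i|^{1/a_i}\le2^{-j}.$$

By homogeneity, the integral of $|g|^{-2t}$ over the $j$th shell is a finite constant times $2^{-2j(|a|-tD)}$. On that shell, $|x|\ge2^{-(j+1)|a|}$. Summing over $j$, we find that $|g|^{-2t}|x|^{-2\varepsilon}$ is integrable near $0$ for every $t<c'$.

If $Z=\{0\}$, the corresponding divisor $E$ has $\operatorname{ord}_E\mathfrak m>0$. For $t$ close to $c'$, the number $t\operatorname{ord}_Eg+\varepsilon\operatorname{ord}_E\mathfrak m$ exceeds its log discrepancy. This contradicts integrability.

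**Step 4. The center is not a hypersurface.**

Suppose that $Z=\{h=0\}$, with $h$ real, irreducible and weighted homogeneous. Then $e=1/c'$ is an integer, and $h^e$ divides every $g_i$.

We claim that $h$ has order one. For $n=2$, this holds because a normal curve is smooth. For $n=3$, we have $e\ge2$, while (4) with $u=(1,1,1)$ shows that $g$ has order at most $3/c<4$. This proves the claim.

We can therefore take $h$ as a coordinate, preserving the grading. Give it weight one and give the other coordinates weight zero. Then (4) yields $e\le1/c$, contrary to $c'<c$.

**Step 5. The center is not a space curve.**

The remaining case is $n=3$ with $Z$ a curve. It is normal, hence smooth, at $0$. Its ideal contains two real weighted homogeneous polynomials with independent linear parts. After a coordinate change preserving the grading, $Z$ is the axis $x=y=0$ in coordinates $(x,y,z)$.

Put $\bar g(x,y)=g(x,y,1)$. The complex threshold of $g$ at $(0,0,1)\in Z$ is at most $c'$. By (C1),

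$$\kappa(\bar g)\le c'<c\le1.\tag{5}$$

By homogeneity, distinct monomials of $g_i$ give distinct monomials of $\bar g_i$. Hence (4) applies to $\bar g$, with weights $(u_1,u_2,0)$.

The weights $(1,1,0)$ show that $\bar g$ has order at most two. By (5), no linear combination of its components is a unit, has order one, or has a nondegenerate quadratic part. Thus all quadratic parts are multiples of the square of one real linear form $sx+ty$, and at least one is nonzero.

If $st\ne0$, then both $x^2$ and $xy$ occur, so $a_3$ divides $a_1-a_2$. Interchanging $x$ and $y$ if necessary, assume that $a_1\ge a_2$. We can then replace $x$ by $sx+tyz^{(a_1-a_2)/a_3}$. In every case, we may assume that the linear form is $x$.

The weights $(2,1,0)$ now give a monomial of weight at most $3/c<4$. The only possibility is $y^3$. A general linear combination of the $\bar g_i$ therefore defines an ordinary cusp, whose complex threshold is $5/6$. By (5), $c'\ge5/6$.

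On the other hand, $\bar g$ has order six for the weights $(3,2,0)$, so (4) gives $c\le5/6$. This contradicts $c'<c$.

Hence $\kappa(f)\ge\kappa(g)\ge c$. Q.E.D.

## Appendix C

We prove Theorem 2. The main point is that a bound for a truncated integral persists when the truncation is raised. We prove this first on very small cubes, and then on a fixed cube by slicing.

**Step 1. Uniform bounds for real integrals.**

Let $B_r$ be the real ball of radius $r$ about the origin. The following lemma is a real counterpart of complex stability theorems such as [16]. Its proof uses the familiar tensor power trick.

**Lemma 3.** *Let $\mathcal P$ be the space of real polynomial $m$-tuples of bounded degree in $n$ variables. If $P_0\in\mathcal P$ and $0<c<\kappa(P_0)$, then, for some $r>0$, the integrals $\int_{B_r}|P|^{-c}$ are bounded for $P$ near $P_0$.*

(Proof) Give $\mathcal P$ the supremum norm on $B_1$, and choose $c<c_1<\kappa(P_0)$. By (C2), there are a closed ball $U$ about $P_0$ and $r<1$ such that every $P\in U$ has complex threshold greater than $c_1$ at every point of $\overline{B_r}$.

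For an integer $N\ge1$, consider the polynomial tuple

$$F(P,u^1,\dots,u^N)=P(u^1)\otimes\cdots\otimes P(u^N),\qquad|F|=\prod_j|P(u^j)|.$$

For fixed $P\in U$, its complex threshold exceeds $c_1$ at every point of $\overline{B_r}^{\,N}$. By (C1) and (1), $|F|^{-c_1}$ is integrable on $U\times B_r^N$. That is, the function $P\mapsto\int_{B_r}|P|^{-c_1}$ belongs to $L^N(U)$.

Let $P$ lie in the concentric ball of half the radius, and put $v(\varepsilon)=\operatorname{vol}\{u\in B_r:|P(u)|\le\varepsilon\}$. Every $P'$ within distance $\varepsilon$ of $P$ satisfies

$$\int_{B_r}|P'|^{-c_1}\ge(2\varepsilon)^{-c_1}v(\varepsilon).$$

Raise this to the power $N$ and integrate over such $P'$. For small $\varepsilon$, we get $v(\varepsilon)\le C_N\varepsilon^{c_1-(\dim\mathcal P)/N}$, uniformly in $P$. Choose $N$ so that the exponent exceeds $c$. Q.E.D.

**Step 2. An estimate on small cubes.**

In Steps 2 and 3, fix an interval $(\alpha,\beta)\subset(0,\infty)$ disjoint from $T_n\cup V_n$. Fix a rational $c\in(\alpha,\beta)$, a number $A>c/(c-\alpha)$, and the number $m$ of components of the tuples. Put

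$$I(G,E,s)=\int_E\min\{|G(y)|^{-c},s\}\,dy .$$

Let $\Delta$ be the open unit polydisc in $\mathbb C^n$, and let $\|\cdot\|$ be the supremum norm on $\Delta$. A holomorphic map is called real if it takes real points to real points.

**Lemma 4.** *Let $n\ge1$ and $L>0$. There is $C$ with the following property. If $M\ge C$, and $G$ is real and holomorphic on $\Delta$ with $\|G\|\le1$, then*

$$I\big(G,(-1,1)^n,M^A\big)\le M\quad\Longrightarrow\quad I\big(G,[-M^{1-A},M^{1-A}]^n,M^L\big)\le CM .$$

(Proof) Choose $b\in(\alpha,c)$ with $A_0=c/(c-b)<A$. We make an extremal choice of coordinates, in the spirit of the rescaling lemmas of Zalcman and Brody.

Let $\mathcal S$ be the set of injective real holomorphic maps $\Phi:\Delta\to\Delta$ with $\Phi(0)=0$ and constant nonzero Jacobian determinant. It is closed under composition. Put

$$J(\Phi)=|\det\Phi'|,\qquad\tau=M^{-A/c},\qquad\eta(\Phi)=\max\{\|G\circ\Phi\|,\tau\}.$$

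Comparing volumes gives $J(\Phi)\le1$. Thus the supremum of $J(\Phi)\eta(\Phi)^{-b}$ over $\mathcal S$ is finite. It is at least one, as the identity map shows.

Choose $\Phi$ attaining at least half of this supremum, and write $J=J(\Phi)$ and $\eta=\eta(\Phi)\le1$. Integrating over $\Phi((-1,1)^n)$ and using the hypothesis, we obtain the second of the inequalities

$$J\ge\eta^b/2,\qquad2^nJ\eta^{-c}\le M.\tag{6}$$

Together they give $\eta\ge M^{-1/(c-b)}$, and hence

$$J\ge\tfrac12M^{1-A_0},\qquad\tau/\eta\le M^{-(A-A_0)/c}.\tag{7}$$

Put $H=\eta^{-1}G\circ\Phi$, so that $\|H\|\le1$. Comparing $\Phi\circ\Psi$ with $\Phi$ gives

$$J(\Psi)\le2\max\{\|H\circ\Psi\|,\tau/\eta\}^b\qquad(\Psi\in\mathcal S).\tag{8}$$

Suppose that the lemma is false. Then there are $M_j\to\infty$ and $G_j$ that satisfy the hypothesis, but whose second integrals exceed $jM_j$. Construct $\Phi_j,J_j,\eta_j,H_j$ as above. By Montel's theorem, we may assume that $H_j\to H_\infty$ locally uniformly. By (7) and (8),

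$$J(\Psi)\le2\|H_\infty\circ\Psi\|^b\tag{9}$$

for every $\Psi\in\mathcal S$ with relatively compact image. In particular, $H_\infty\not\equiv0$.

We claim that $\mu(H_\infty)\ge b$. Take real analytic coordinates $x$, with $u=\phi(x)$, and positive weights $a$. Replace $x_1$ by

$$\int_0^{x_1}\det\phi'(s,x_2,\dots,x_n)\,ds .$$

This multiplies $x_1$ by a unit, so it leaves $\operatorname{ord}_a$ unchanged. In the new coordinates, $\det\phi'=1$. For small $t>0$, apply (9) to

$$\Psi(x)=\phi(t^{a_1}x_1,\dots,t^{a_n}x_n).$$

We get $t^{|a|}\le Ct^{b\operatorname{ord}_aH_\infty}$. Letting $t\to0$ proves the claim.

Since $b\notin V_n$, Theorem 1 gives $\rho(H_\infty)\ge b>\alpha$. The interval $(\alpha,\beta)$ misses $T_n$, so $\rho(H_\infty)\ge\beta$. Applying Theorem 1 again, at a level between $c$ and $\beta$, we obtain

$$\kappa(H_\infty)>c .$$

Put $\varepsilon=(A-A_0)/2$ and $r_j=M_j^{-\varepsilon}$. Let $P_j$ and $P_\infty$ consist of the terms of degree less than $D$ in $H_j$ and $H_\infty$. Choose $D$ so large that $\varepsilon D>L/c$ and $\kappa(P_\infty)>c$. This is possible by (C3).

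Since $P_j\to P_\infty$, Lemma 3 bounds $\int_{B_{r_j}}|P_j|^{-c}$ for large $j$. By Cauchy's estimates, for large $j$ we also have

$$|H_j-P_j|\le Cr_j^D\le M_j^{-L/c}\quad\text{on }B_{r_j}.$$

Thus $\eta_j|P_j|\le2\max\{|G_j\circ\Phi_j|,M_j^{-L/c}\}$ on that ball. By (6),

$$I\big(G_j,\Phi_j(B_{r_j}),M_j^L\big)\le2^cJ_j\eta_j^{-c}\int_{B_{r_j}}|P_j|^{-c}\le CM_j.\tag{10}$$

On $B_{1/2}$, Cauchy's estimates bound $\Phi_j'$, and Cramer's rule bounds its inverse matrix by $C/J_j$. A segment from $0$ of length less than $J_jr_j/C$ therefore lifts to a path in $B_{r_j}$. So $\Phi_j(B_{r_j})$ contains the ball of radius $J_jr_j/C$.

By (7), this radius is at least a constant times $M_j^{1-A+\varepsilon}$. For large $j$, the ball contains the cube in the statement. Then (10) contradicts the choice of $G_j$. Q.E.D.

**Step 3. An estimate on a fixed cube.**

**Lemma 5.** *Let $n\ge0$, and fix $L>0$ and a degree bound. There is $C$ with the following property. Let $M\ge C$, and let $G$ be a real polynomial tuple within the degree bound, with $|G|\le1$ on $2\Delta$. Then*

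$$I\big(G,(-2,2)^n,2M^{A^n}\big)\le M\quad\Longrightarrow\quad I\big(G,[-1,1]^n,M^L\big)\le CM .$$

(Proof) We use induction on $n$. The condition on $(\alpha,\beta)$ passes to smaller $n$. For $n=0$, the hypothesis is $\min\{|G|^{-c},2M\}\le M$, which gives $|G|^{-c}\le M$.

Let $n\ge1$. For $1\le j\le n$, put

$$M_j(s)=I\big(G|_{y_j=s},(-2,2)^{n-1},2M^{A^n}\big),\qquad E_j=\{s\in[-1,1]:M_j(s)>M^A\}.$$

We have $\int_{-1}^1M_j(s)\,ds\le M$, so $E_j$ has length at most $M^{1-A}$. Since $c$ is rational, $M_j(s)$ is the volume of a member of a semialgebraic family. By (O), the number of components of $E_j$ is at most some $N_0$, independent of $G$ and $M$.

For $s\in[-1,1]\setminus E_j$, put $M'=\max\{M_j(s),M\}$. Then $M\le M'\le M^A$, so $2(M')^{A^{n-1}}\le2M^{A^n}$. The induction hypothesis applies to the slice with $M'$ in place of $M$, and gives

$$I\big(G|_{y_j=s},[-1,1]^{n-1},M^L\big)\le C\,(M_j(s)+M).$$

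Integrate in $s$ and sum over $j$. The part of $[-1,1]^n$ outside $E_1\times\cdots\times E_n$ contributes at most $3nCM$.

The product $E_1\times\cdots\times E_n$ is covered by at most $N_0^n$ cubes of half-side $M^{1-A}$, with centers in $[-1,1]^n$. Lemma 4 applies at each center, because $M^A\le2M^{A^n}$. Each cube contributes at most a constant times $M$. Q.E.D.

**Step 4. Proof of Theorem 2.**

Only the implication from right to left needs proof. Let $(\alpha,\beta)$ be twice the interval in the theorem. It misses $T_{d-1}\cup V_{d-1}$, and

$$0\le\alpha<\beta\le d,\qquad k>64/(\beta-\alpha)^3 .$$

Assuming $\rho(f,\mathfrak m^k)\ge\beta$, we must show that $\rho(f)\ge\beta$.

Suppose first that $d\ge5$. Then $\alpha\ge d-5/2$ and $k\ge2$. Applying (2) to $(f,\mathfrak m^k)$ shows that $f'(0)$ has rank at least $d-4$. In suitable coordinates, the ideal is $(w_5,\dots,w_d,g)$, with $g$ in four variables. Passing to $g$ subtracts $d-4$ from both $\rho(f)$ and $\rho(f,\mathfrak m^k)$.

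The translated interval lies above $3/2$, so it misses $V_3$. It misses $T_3$ because $T_3+(d-4)\subset T_{d-1}$. We may therefore assume that $d\le4$.

Put $n=d-1$. Since $\beta\le4$,

$$d\Big(\frac\beta{\beta-\alpha}\Big)^{n}\le\frac{4\beta^3}{(\beta-\alpha)^3}<k\beta .$$

Hence, for every rational $c<\beta$ sufficiently close to $\beta$, we can choose $A>c/(c-\alpha)$ with $dA^n<kc$. Fix such $c$ and $A$, and choose $0<\varepsilon<\min\{1,\beta-c\}$.

Let $l\ge k$. We show that $\rho(f,\mathfrak m^l)\ge c$. For this purpose, we may replace $f$ by its terms of degree less than $l$.

A punctured neighborhood of the origin is covered by the cone

$$w=(t,ty),\qquad t>0,\quad y\in[-1,1]^n,$$

and its images under permutations and sign changes. We treat this cone, on which $dw=t^{d-1}dt\,dy$. Put

$$G_t(y)=f(t,ty),\qquad R(t)=I\big(G_t,(-2,2)^n,t^{-kc}\big).$$

For small $t$, we have $|G_t|\le Ct\le1$ on $2\Delta$. Since $\rho(f,\mathfrak m^k)>c+\varepsilon$ and $\max\{|G_t|,t^k\}\le Ct$, we obtain

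$$\int_0^{t_0}t^{d-1-\varepsilon}R(t)\,dt<\infty$$

for some $t_0>0$. The set $\{t:R(t)>t^{\varepsilon-d}\}$ therefore contains no interval $(0,t_1)$. It is definable by (O), so $R(t)\le t^{\varepsilon-d}$ for all small $t$.

Apply Lemma 5 to $G_t$, with $M=t^{\varepsilon-d}$ and $L=lc/(d-\varepsilon)$. Its hypothesis holds for small $t$, because $dA^n<kc$ gives $2M^{A^n}\le t^{-kc}$. We conclude that

$$I\big(G_t,[-1,1]^n,t^{-lc}\big)\le Ct^{\varepsilon-d}.$$

After multiplication by $t^{d-1}$, this is integrable at $0$. Thus $\rho(f,\mathfrak m^l)\ge c$.

This holds for every $l\ge k$, so Lemma 2(1) gives $\rho(f)\ge c$ for the original tuple $f$. Letting $c$ increase to $\beta$ completes the proof. Q.E.D.
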